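\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{epigraph}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A Square-Root Law for Nontransitive Dice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
There are $4^{n-o(n)}$ dice with $n$ faces taken from $\{1,\dots,n\}$ and face sum $n(n+1)/2$. We ask how many of them can be kept if the two-player dice game is to have a pure Nash equilibrium on every menu drawn from those kept. The answer is $2^{n+o(n)}$, roughly the square root of the total. The same threshold governs every fixed pattern of wins and losses: for a fixed tournament $T$, fixed $\eta>0$ and large $n$, any $(2+\eta)^n$ dice include some that beat one another according to $T$, whereas the $2^{n-o(n)}$ symmetric dice all tie. The main step holds for every finite symmetric zero-sum game whose payoff matrix has rank at most $d$ and integer entries of absolute value at most $W$. If some $k$-vertex tournament does not occur in the game, then at least a fraction $\exp(-O(kd^{2/3}\log^3(2dW)))$ of the strategies all tie with one another.
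\end{abstract}

\newpage
\section{Introduction}
\setlength{\epigraphwidth}{3.2in}
\epigraph{The very dice obey him,\\ And in our sports my better cunning faints\\ Under his chance.}{William Shakespeare,\\ Antony and Cleopatra}

It has been widely known since Gardner's column \cite{gardner} that one die may beat a second, the second a third, and the third the first. In fact any tournament, that is, any assignment of a winner to each pair, can be realized by dice \cite{moon}. Akin \cite{akin} showed that for large $n$ this can be done with $n$-sided dice whose faces lie in $\{1,\dots,n\}$ and have the same sum as those of the standard die. These are the dice considered here.

Much of the recent literature asks how common the phenomenon is. Following conjectures of Conrey, Gabbard, Grant, Liu and Morrison \cite{conrey}, Polymath \cite{polymath} and Sah and Sawhney \cite{sah} proved, in the two usual models, that three random dice form a cycle with probability tending to $1/4$. Sah and Sawhney also proved that every fixed tournament has positive limiting probability. Ties have been studied in \cite{kronenthal} and \cite{sah}.

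Cycles matter to the players because they can leave no good die to choose. Rump \cite{rump} analyzed the game in which two players choose among Efron's four dice, each of which is beaten by another. Hulko and Whitmeyer \cite{hulko} let the players choose among all $n$-sided dice, and showed that for $n\ge4$ the only pure equilibrium has both of them roll the standard die (see also \cite{deschuymer} and \cite{finkelstein}). That equilibrium is fragile. They construct, for each nonstandard die, a nonstandard die that beats it, so withdrawing the standard die leaves a game with no pure equilibrium.

This raises the question that we study. How many dice must be withdrawn before a pure equilibrium exists no matter which of the remaining dice are on offer? We show that nearly all of them must go. Of the $4^{n-o(n)}$ dice, the largest number that can be kept is $2^{n+o(n)}$. Moreover, once a family has $(2+\eta)^n$ dice, with $\eta>0$ fixed and $n$ large, it contains not only a cycle but every tournament on up to $c_\eta n^{1/3}/\log^3 n$ vertices.\footnote{Logarithms are natural unless a base is shown.} The base $2$ cannot be lowered, because the symmetric dice all tie. If ties are forbidden, the threshold is far lower: any $\exp(Cn^{2/3}\log^3 n)$ dice, no two of which tie, include a nontransitive triple.

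The closest earlier result is that of Sah and Sawhney \cite{sah}. It implies that a family avoiding a fixed tournament must leave out a positive proportion of all dice. However, a limit theorem for random dice says nothing about a chosen family of vanishing density. Our result applies to every family, however it was chosen, down to density $2^{-n+o(n)}$, which is where it ceases to be true. We know of no earlier result showing even that a family without cycles must have density tending to zero. We also find the exponential rate of the threshold when dice are weighted as in Polymath's model.

Finally, the dice game belongs to the class of symmetric zero-sum games of low rank, and our main step is a Ramsey-type statement for all such games with bounded integer payoffs. It is related to the search for constant submatrices in matrices of low rank \cite{lovett,hunter}. For rank $d$ and integer entries bounded by $W$, Hunter, Milojevi\'c, Sudakov and Tomon \cite{hunter} find a constant submatrix of relative size $2^{-O(W\sqrt d)}$, which gives no information for dice. Under the additional hypothesis of a missing tournament, we find a zero principal submatrix with an exponent that is only polylogarithmic in $W$. The argument draws on three known ideas: the factorization of low-rank matrices through short vectors \cite{linial,lovett}, the enclosure of a heavy spherical cap in a smaller ball \cite{andoni}, and the passage from a forbidden subgraph to sparse pairs and then to sparse sets \cite{erdos,graham,fox}.

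\section{The Restricted Game}

Let $n\ge2$. A \textbf{die} is a multiset of $n$ elements of $[n]=\{1,\dots,n\}$ with sum $n(n+1)/2$, and $\D_n$ is the set of all dice. We record a die $A$ by the vector $\gamma(A)\in\R^n$ whose $i$th coordinate is the number of faces equal to $i$. The standard die has vector $\one=(1,\dots,1)$. Among the $\binom{2n-1}{n}$ multisets of $n$ elements of $[n]$, the sum $n(n+1)/2$ is a most frequent one, since Gaussian binomial coefficients are symmetric and unimodal (see \cite{proctor}). There are at most $n^2$ possible sums, so $|\D_n|=4^{n-o(n)}$.

Define a skew-symmetric bilinear form on $\R^n$, and the \textbf{margin} of $A$ over $B$, by
\[
\omega(x,y)=\sum_{i,j=1}^n\sgn(i-j)\,x_iy_j,\qquad M(A,B)=\omega\big(\gamma(A),\gamma(B)\big).
\]
The margin counts the pairs of faces won by $A$ minus those won by $B$. We say that $A$ \textbf{beats} $B$ if $M(A,B)>0$, and that they \textbf{tie} if $M(A,B)=0$. The matrix $M$ is skew-symmetric, has rank at most $n$, and has integer entries of absolute value at most $n^2$. As in \cite{finkelstein,hulko}, the standard die ties every die:
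\begin{equation}\label{eq:standard}
\omega\big(\gamma(A),\one\big)=\sum_{i=1}^n(2i-n-1)\gamma_i(A)=0.
\end{equation}

A die is \textbf{symmetric} if $\gamma_i=\gamma_{n+1-i}$ for all $i$. Reversing the coordinates changes the sign of $\omega$, so any two symmetric dice tie. This is a known observation; a continuous version appears in \cite{akin}. With $m=\lfloor n/2\rfloor$, a symmetric die is specified by nonnegative integers $\gamma_1,\dots,\gamma_m$ whose sum is exactly $m$ if $n$ is even and at most $m$ if $n$ is odd. The number of symmetric dice is therefore
\[
s_n=\binom{n-1}{\lfloor n/2\rfloor}=\Theta\big(2^n/\sqrt n\big).
\]

\subsection{The Game}

A \textbf{stock} is a subset $\F\subseteq\D_n$, and a \textbf{menu} is a nonempty subset of the stock. Two players simultaneously choose dice $A$ and $B$ from a menu, possibly the same die, and roll them independently. The higher roll wins, and a fair coin settles equal rolls. The payoff to the first player is her probability of winning,
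\[
\frac12+\frac{M(A,B)}{2n^2}.
\]
Call a stock \textbf{stable} if the game on each of its menus has a pure Nash equilibrium.

\begin{remark}\label{rem:stable}
A stock is stable if and only if it contains no cycle of dice in which each beats the next. Indeed, either player can secure $1/2$ by copying the other. So in a pure equilibrium both receive $1/2$, and neither chosen die is beaten within the menu. Conversely, an unbeaten die $A$ gives the equilibrium $(A,A)$. Every menu has an unbeaten die exactly when there is no cycle.
\end{remark}

\begin{example}
For $n=4$, the die $[2,2,2,4]$ beats $[1,1,4,4]$, which beats $[1,3,3,3]$, which beats $[2,2,2,4]$. Each margin is $2$. Thus $\D_4$ is not stable. Withdrawing $[2,2,2,4]$ leaves a stable stock, consisting of $[1,3,3,3]$ and the three symmetric dice.
\end{example}

Let $T$ be a tournament on the vertex set $[k]$. A stock \textbf{contains} $T$ if it has dice $A_1,\dots,A_k$ such that $A_i$ beats $A_j$ whenever $i\to j$ in $T$. Otherwise it \textbf{omits} $T$. We can now state the main result.

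\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $n\ge2$, let $T$ be a tournament on $k\ge2$ vertices, and let $\F\subseteq\D_n$ be a largest stock omitting $T$. Then
\[
\binom{n-1}{\lfloor n/2\rfloor}\ \le\ |\F|\ \le\ 2^n\exp\big(Ck\,n^{2/3}\log^3 n\big).
\]
The same bounds, with $k=3$, hold for a largest stable stock. In particular, a largest stable stock has $2^{n+o(n)}=|\D_n|^{1/2+o(1)}$ dice.
\end{theorem}

The proof rests on two propositions. Call a stock \textbf{tied} if every two of its dice tie. Proposition \ref{prop:tied} says that, up to a factor of two, no tied stock is larger than the stock of symmetric dice. Proposition \ref{prop:ramsey} says that a stock omitting a small tournament has a large tied subset.

\subsection{Tied Dice}

\begin{proposition}\label{prop:tied}
Every tied stock $\G\subseteq\D_n$ has at most $2s_n$ dice.
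\end{proposition}

The differences between dice of $\G$ span a space of dimension less than $n/2$, so fewer than half of the face counts determine a die of $\G$. This alone is not enough, since those counts might account for all $n$ faces. We need two disjoint sets of counts that each determine the die.

\begin{lemma}\label{lem:bases}
For every nonempty tied stock $\G$ there are disjoint sets $I,I'\subseteq[n]$, of the same size $r\le(n-1)/2$, such that both $A\mapsto(\gamma_i(A))_{i\in I}$ and $A\mapsto(\gamma_i(A))_{i\in I'}$ are injective on $\G$.
\end{lemma}

\begin{proof}
Let $L$ be the span of the vectors $\gamma(A)-\gamma(B)$ with $A,B\in\G$, and let $r=\dim L$. The form $\omega$ vanishes on $L\times L$, and every vector of $L$ has coordinate sum zero. For $E\subseteq[n]$, let $\R^E$ be the space of vectors supported on $E$, and put $L_E=L\cap\R^E$.

Suppose that $E$ is nonempty and that $x\in L_E$ satisfies $\omega(y,x)=0$ for all $y\in\R^E$. This means that
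\[
\sum_{j\in E}\sgn(i-j)\,x_j=0\qquad\text{for all }i\in E.
\]
Since $\sum_jx_j=0$, the equation for the least $i\in E$ gives $x_i=0$. Subtracting the equations for consecutive elements $i<i'$ of $E$ gives $x_i+x_{i'}=0$. Hence $x=0$. The map $x\mapsto\omega(\cdot,x)$ therefore embeds $L_E$ in the dual of $\R^E/L_E$, and so
\begin{equation}\label{eq:half}
2\dim L_E\le|E|.
\end{equation}
When $E=[n]$, these functionals also vanish on $\one\notin L$, by \eqref{eq:standard}. This gives $r\le n-r-1$.

Consider the matroid on $[n]$ defined by the coordinate functionals restricted to $L$. Its rank function $\rho$ satisfies $\rho([n])=r$ and $\rho([n]\setminus E)=r-\dim L_E$. Edmonds' base packing theorem \cite{edmonds} states that a matroid on $[n]$ has two disjoint bases if and only if
\[
|E|\ge2\big(\rho([n])-\rho([n]\setminus E)\big)\qquad\text{for every }E\subseteq[n].
\]
This is \eqref{eq:half}, so there are disjoint bases $I$ and $I'$. A vector of $L$ that vanishes on a basis is zero, which gives the injectivity.
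\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:tied}]
Take $I$ and $I'$ from Lemma \ref{lem:bases}. Each die has at most $m=\lfloor n/2\rfloor$ faces with values in $I$, or at most $m$ faces with values in $I'$. The number of vectors of $r$ nonnegative integers with sum at most $m$ is $\binom{r+m}{m}$. Since $r+m\le n-1$, we obtain $|\G|\le2\binom{r+m}{m}\le2s_n$.
\end{proof}

\subsection{Missing Tournaments}

In this subsection, $V$ is any finite nonempty set of strategies and $M$ is a skew-symmetric matrix indexed by $V$. As before, $x$ beats $y$ if $M(x,y)>0$, and containing or omitting a tournament is defined accordingly.

\begin{proposition}\label{prop:ramsey}
There is an absolute constant $C_0$ with the following property. Suppose that $M$ has rank at most $d$ and integer entries of absolute value at most $W$, where $d,W\ge1$. If $V$ omits a tournament $T$ on $k\ge2$ vertices, then there is a set $G\subseteq V$ such that $M$ vanishes on $G\times G$ and
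\[
|G|\ge|V|\exp\big(-C_0\,k\,d^{2/3}\log^3(2dW)\big).
\]
\end{proposition}

We measure the scale of the margins on a set as follows. A \textbf{representation} of a nonempty set $X\subseteq V$ consists of a function $f:X\to\R$, vectors $(v_x)_{x\in X}$ in a finite-dimensional Euclidean space, and a skew-symmetric operator $J$ on that space with operator norm at most $1$, such that
\begin{equation}\label{eq:rep}
M(x,y)=f(x)-f(y)+\langle v_x,Jv_y\rangle\qquad\text{for all }x,y\in X.
\end{equation}
One may think of $f$ as a rating, and of the last term as the part of the margin that the rating does not explain. The \textbf{width} $w(X)$ is the least value of $\max_x\|v_x\|^2$ over all representations of $X$.\footnote{Representations exist by the construction in Lemma \ref{lem:factor}. The minimum is attained by compactness, since we may compress $J$ to the span of the $v_x$ and normalize $f$ to vanish at one point.}

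The plan is to choose a set with the best tradeoff between size and width. After we restrict to strategies of nearly equal rating, any two large subsets nearly break even against each other. The missing tournament supplies two large subsets of which the first rarely beats the second, so the margins between them must be small on average. From this we build a large set of half the width, which contradicts our choice unless the width was already less than $1/2$.

We begin with three lemmas. The first is an averaged form of the factorization bound in \cite{linial}.

\begin{lemma}\label{lem:factor}
Let $\nu$ be a probability measure on $V$, and let $\sigma=(\E_{\nu\times\nu}M(x,y)^2)^{1/2}$. Some subset $Y$ of the support of $\nu$ has $\nu(Y)\ge1/2$ and $w(Y)\le2\sqrt d\,\sigma$.
\end{lemma}

\begin{proof}
On the support of $\nu$, let $H$ be the matrix with entries $\sqrt{\nu(x)\nu(y)}\,M(x,y)$. It is skew-symmetric, has rank at most $d$, and has Frobenius norm $\sigma$. It commutes with $|H|=(H^{\mathsf T}H)^{1/2}$. Let $J$ equal $H|H|^{-1}$ on the range of $|H|$ and zero on its kernel. Then $J$ is skew-symmetric, $\|J\|\le1$, and $H=|H|^{1/2}J|H|^{1/2}$. Writing $e_x$ for the coordinate vectors, we see that $v_x=\nu(x)^{-1/2}|H|^{1/2}e_x$ satisfies \eqref{eq:rep} with $f=0$. By the Cauchy--Schwarz inequality for the singular values of $H$,
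\[
\E_\nu\|v_x\|^2=\tr|H|\le\sqrt d\,\sigma.
\]
Take $Y=\{x:\|v_x\|^2\le2\sqrt d\,\sigma\}$ and apply Markov's inequality.
\end{proof}

The second lemma uses the fact that a cap lies in a smaller ball, as in \cite{andoni}. The rating absorbs the change of center.

\begin{lemma}\label{lem:cap}
Suppose that $X$ has a representation with $\|v_x\|^2\le t$ for all $x$. Let $\theta$ be a unit vector and let $a\ge0$. If the set $\{x\in X:\langle v_x,\theta\rangle\ge a\}$ is nonempty, its width is at most $t-a^2$.
\end{lemma}

\begin{proof}
On this set, $v'_x=v_x-a\theta$ satisfies $\|v'_x\|^2\le t-2a^2+a^2=t-a^2$. Since $J$ is skew-symmetric,
\[
\langle v_x,Jv_y\rangle=\langle v'_x,Jv'_y\rangle+a\langle v'_x,J\theta\rangle-a\langle v'_y,J\theta\rangle.
\]
So \eqref{eq:rep} holds with the vectors $v'_x$ and the function $f(x)+a\langle v'_x,J\theta\rangle$.
\end{proof}

The third is the usual greedy embedding lemma \cite{erdos,graham}.

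\begin{lemma}\label{lem:embed}
Let $0<\eps<1$ and $\delta=\eps^k/k$. If a nonempty set $Y\subseteq V$ omits $T$, then there are sets $P,Q\subseteq Y$, each of size at least $\delta|Y|$ and not necessarily disjoint, such that $x$ beats $y$ for at most $\eps|P||Q|$ pairs $(x,y)\in P\times Q$.
\end{lemma}

\begin{proof}
Suppose not, and let $Z\subseteq Y$ be any set with $|Z|\ge\delta|Y|$. Then fewer than $\delta|Y|$ elements of $Y$ beat fewer than $\eps|Z|$ members of $Z$; otherwise those elements could serve as $P$, with $Q=Z$. Likewise, fewer than $\delta|Y|$ elements are beaten by fewer than $\eps|Z|$ members of $Z$.

We choose $x_1,\dots,x_k$ in turn. Before choosing $x_i$, for each $j\ge i$ let $Y_j$ be the set of elements of $Y$ whose results against $x_1,\dots,x_{i-1}$ are those that $T$ prescribes for vertex $j$. We maintain $|Y_j|\ge\eps^{i-1}|Y|$, which holds for $i=1$. For each $j>i$, fewer than $\delta|Y|$ choices of $x_i$ would shrink $Y_j$ to less than an $\eps$ fraction of its size. Since $(k-i)\delta|Y|<|Y_i|$, some $x_i\in Y_i$ preserves the bounds. At the end we have a copy of $T$, a contradiction.
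\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ramsey}]
Set
\[
\eps=2^{-7}d^{-2/3},\qquad \delta=\frac{\eps^k}{k},\qquad h=\Big\lceil\log_2\frac2\eps\Big\rceil,
\]
\[
K=\frac{4W}{\eps}\Big(\frac2\delta\Big)^h,\qquad R=\frac{2\log K}{\eps}.
\]
Note that $K\ge8/\eps^2$. Choose a nonempty set $X\subseteq V$ maximizing
\[
|X|\cdot\max\{w(X),1/4\}^{-R},
\]
and put $t=\max\{w(X),1/4\}$. Lemma \ref{lem:factor}, applied to the uniform measure on $V$, gives a competing set of size at least $|V|/2$ and width at most $2\sqrt d\,W$. Hence
\begin{equation}\label{eq:size}
|X|\ge\tfrac12|V|\,\big(8\sqrt d\,W\big)^{-R}.
\end{equation}
Fix a representation of $X$ with $\|v_x\|^2\le t$ for all $x$. By \eqref{eq:rep}, any two values of $f$ differ by at most $W+t$.

We claim that $t<1/2$. In Steps 1 to 3 we suppose that $t\ge1/2$ and derive a contradiction. Let $\mu$ be the uniform measure on $X$. Since $t/2\ge1/4$, the choice of $X$ implies that every nonempty $Y\subseteq X$ satisfies
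\begin{equation}\label{eq:max}
\mu(Y)\le(t'/t)^R\qquad\text{whenever }t'\ge\max\{w(Y),t/2\}.
\end{equation}

\medskip\noindent\emph{Step 1: large sets nearly break even.}
As $W+t\le3Wt$, the values of $f$ can be covered by at most $4W/\eps$ intervals of length $\eps t$. So there is a set $X_1\subseteq X$ with $|X_1|\ge\eps|X|/(4W)$ such that, for all $x,y\in X_1$,
\begin{equation}\label{eq:flat}
\big|M(x,y)-\langle v_x,Jv_y\rangle\big|\le\eps t,\qquad\text{and hence}\qquad|M(x,y)|\le2t.
\end{equation}
Call a probability measure $\nu$ on $X_1$ \emph{spread} if it gives each point mass at most $(2/\delta)^h/|X_1|$. A spread measure satisfies $\nu\le K\mu$.

For any unit vector $\theta$, Lemma \ref{lem:cap} and \eqref{eq:max} give
\[
\mu\big\{x:\langle v_x,\theta\rangle\ge\sqrt{\eps t}\big\}\le(1-\eps)^R\le K^{-2}.
\]
Applying this to $\theta$ and $-\theta$, we find that every spread $\nu$ satisfies
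\begin{equation}\label{eq:tail}
\nu\big\{x:|\langle v_x,\theta\rangle|\ge\sqrt{\eps t}\big\}\le2/K\le\eps^2.
\end{equation}
This has two consequences. First, $|\E_\nu\langle v_x,\theta\rangle|\le\sqrt{\eps t}+\eps^2\sqrt t$ for every unit $\theta$, so $\|\E_\nu v_x\|\le2\sqrt{\eps t}$. By \eqref{eq:flat}, any two spread measures $\nu,\nu'$ therefore satisfy
\begin{equation}\label{eq:even}
\big|\E_{\nu\times\nu'}M\big|\le\eps t+\|\E_\nu v_x\|\,\|\E_{\nu'}v_y\|\le5\eps t.
\end{equation}
Second, fix $y\in X_1$ and take $\theta$ parallel to $Jv_y$, a vector of length at most $\sqrt t$. Then \eqref{eq:flat} and \eqref{eq:tail} show that $|M(x,y)|\le\eps t+\sqrt\eps\,t\le2\sqrt\eps\,t$ outside a set of $x$ of $\nu$-measure at most $\eps^2$. So every spread $\nu$ satisfies
\begin{equation}\label{eq:second}
\E_{\nu\times\nu}M(x,y)^2\le2\sqrt\eps\,t\;\E_{\nu\times\nu}|M(x,y)|+4\eps^2t^2.
\end{equation}

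\medskip\noindent\emph{Step 2: a spread measure with small margins.}
We prove the following by induction on $j=0,1,\dots,h$, using a recursion of the kind found in \cite{fox}.
\begin{quote}
Every $Y\subseteq X_1$ with $|Y|\ge(\delta/2)^{h-j}|X_1|$ carries a probability measure $\nu$ that gives each point mass at most $(2/\delta)^j/|Y|$ and satisfies $\E_{\nu\times\nu}|M(x,y)|\le(36\eps+2^{1-j})t$.
\end{quote}
For $j=0$ the uniform measure will do, by \eqref{eq:flat}. Let $j\ge1$, and take $P,Q\subseteq Y$ from Lemma \ref{lem:embed}. Both have size at least $(\delta/2)^h|X_1|$, so their uniform measures are spread. Averaging over $P\times Q$ and using \eqref{eq:flat} and \eqref{eq:even}, we get
\[
\E|M(x,y)|=2\,\E\max\{M(x,y),0\}-\E M(x,y)\le4\eps t+5\eps t=9\eps t.
\]
Let $P'$ be the set of $x\in P$ for which the average of $|M(x,y)|$ over $y\in Q$ is at most $18\eps t$. By Markov's inequality, $|P'|\ge|P|/2\ge(\delta/2)|Y|$. The statement for $j-1$ thus applies to $P'$ and gives a measure $\nu_1$. Next let
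\[
Q'=\big\{y\in Q:\E_{x\sim\nu_1}|M(x,y)|\le36\eps t\big\}.
\]
Since $\nu_1$ is supported on $P'$, Markov's inequality gives $|Q'|\ge|Q|/2\ge(\delta/2)|Y|$. The statement for $j-1$ applies to $Q'$ and gives a measure $\nu_2$. Put $\nu=(\nu_1+\nu_2)/2$. Each of $\nu_1,\nu_2$ has point masses at most $(2/\delta)^j/|Y|$, and so does $\nu$. Moreover,
\[
\E_{\nu\times\nu}|M(x,y)|\le\tfrac12\big(36\eps+2^{2-j}\big)t+\tfrac12\cdot36\eps t=\big(36\eps+2^{1-j}\big)t.
\]
This completes the induction. Taking $j=h$ and $Y=X_1$, we obtain a spread measure $\nu$ with $\E_{\nu\times\nu}|M(x,y)|\le37\eps t$.

\medskip\noindent\emph{Step 3: halving the width.}
For this measure, \eqref{eq:second} gives
\[
\E_{\nu\times\nu}M(x,y)^2\le78\,\eps^{3/2}t^2=\frac{78}{2^{21/2}}\cdot\frac{t^2}{d}<\frac{t^2}{16d}.
\]
By Lemma \ref{lem:factor}, some $Y\subseteq X_1$ has $\nu(Y)\ge1/2$ and $w(Y)\le t/2$. Since $\nu\le K\mu$, we have $\mu(Y)\ge1/(2K)$. But \eqref{eq:max} gives $\mu(Y)\le2^{-R}\le K^{-2}<1/(2K)$. This contradiction proves that $t<1/2$.

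\medskip\noindent\emph{Step 4: exact ties.}
The values of $f$ on $X$ can now be covered by at most $4W$ intervals of length $1/2$. Let $G$ be the largest of their preimages. For $x,y\in G$, equation \eqref{eq:rep} gives $|M(x,y)|\le1/2+t<1$. The entries are integers, so $M$ vanishes on $G\times G$. By \eqref{eq:size},
\[
\log\frac{|V|}{|G|}\le\log(8W)+R\log\big(8\sqrt d\,W\big).
\]
Finally, $h=O(\log(2d))$ and $\log(2/\delta)=O(k\log(2d))$, so $\log K=O(k\log^2(2dW))$. Hence $R=O(kd^{2/3}\log^2(2dW))$, with absolute constants throughout, and the proposition follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The symmetric dice form a tied stock, which is stable and omits $T$. This gives the lower bounds. If $\F$ omits $T$, apply Proposition \ref{prop:ramsey} with $V=\F$, $d=n$ and $W=n^2$. Since $\log(2n^3)\le4\log n$, we obtain a tied stock $\G\subseteq\F$ with
\begin{equation}\label{eq:structure}
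|\F|\le|\G|\exp\big(Ck\,n^{2/3}\log^3n\big),\qquad C=64C_0.
\end{equation}
By Proposition \ref{prop:tied}, $|\G|\le2s_n\le2^n$. By Remark \ref{rem:stable}, a stable stock omits the cyclic tournament on three vertices, so the upper bound applies to it with $k=3$.
\end{proof}

\subsection{Consequences}

The first corollary follows at once from the linear dependence on $k$ in Theorem \ref{thm:main}.

\begin{corollary}
For every $\eta>0$ there is $c_\eta>0$ such that, for all large $n$, every stock of at least $(2+\eta)^n$ dice contains every tournament on at most $c_\eta n^{1/3}/\log^3n$ vertices.
\end{corollary}

Next we consider the model of \cite{polymath}. Let $\pi_n(\F)$ be the probability that a uniformly random sequence in $[n]^n$ with sum $n(n+1)/2$ is an ordering of a die in $\F$. Put
\[
g(z)=\sum_{j\ge0}\frac{z^{2j}}{(j!)^2},\qquad\kappa=\min_{z>0}\frac{\sqrt{g(z)}}{ez}\approx0.533.
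\]

\begin{corollary}
For every fixed tournament $T$ on at least two vertices, the maximum of $\pi_n(\F)$ over stocks omitting $T$ is $(\kappa+o(1))^n$. The same is true of the maximum over stable stocks.
\end{corollary}

\begin{proof}
The central value is a most likely value of a sum of $n$ independent uniform elements of $[n]$. So the number of sequences with sum $n(n+1)/2$ lies between $n^{n-2}$ and $n^n$, and equals $n!\,e^{n+o(n)}$. It therefore suffices to show that the largest number of orderings of dice in an admissible stock is $n!\,(e\kappa)^ne^{o(n)}$. Let $z$ attain the minimum defining $\kappa$, and put $a_j=z^j/j!$. A die with vector $\gamma$ has $n!\,z^{-n}\prod_ia_{\gamma_i}$ orderings.

Let $\G$ be a nonempty tied stock, and take $I,I'$ and $r$ from Lemma \ref{lem:bases}. For $i\notin I\cup I'$, use $a_{\gamma_i}\le\sqrt{g(z)}$. The Cauchy--Schwarz inequality and the injectivity in that lemma give
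\[
\sum_{A\in\G}\ \prod_{i\in I}a_{\gamma_i(A)}\prod_{i\in I'}a_{\gamma_i(A)}\le g(z)^{r/2}\,g(z)^{r/2}.
\]
So the dice of $\G$ have at most $n!\,z^{-n}g(z)^{n/2}=n!\,(e\kappa)^n$ orderings in total. If $\F$ omits $T$, then so does the set $V$ of all orderings of its dice, and the margin matrix on $V$ still has rank at most $n$. Proposition \ref{prop:ramsey} now gives $|V|\le n!\,(e\kappa)^ne^{o(n)}$.

For the lower bound, let $m=\lfloor n/2\rfloor$, and let $Y_1,\dots,Y_m$ be independent with $\Pr(Y_i=j)=a_j^2/g(z)$. The first-order condition for $z$ says that $\E Y_i=1$. The symmetric dice with $\gamma_1+\dots+\gamma_m=m$ have
\[
n!\,z^{-2m}g(z)^m\Pr(Y_1+\dots+Y_m=m)=n!\,(e\kappa)^{2m}\,\Theta(m^{-1/2})
\]
orderings in total, by the local central limit theorem.
\end{proof}

Our last corollary concerns stocks without ties. A \textbf{ranking} is a sequence of dice in which each die beats every later one.

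\begin{corollary}
Let $n\ge2$, and let $C$ be the constant in \eqref{eq:structure}. A stock in which no two distinct dice tie, and which omits some tournament on $k$ vertices, has at most $\exp(Ck\,n^{2/3}\log^3n)$ dice. For an absolute constant $c>0$ and all large $n$, the length of the longest ranking in $\D_n$ lies between $\exp(cn^{1/3})$ and $\exp(3Cn^{2/3}\log^3n)$.
\end{corollary}

\begin{proof}
The upper bounds are \eqref{eq:structure} with $|\G|=1$. For the lower bound, we construct a ranking of length $2^m$ whenever $m\ge1$ and $n>24m^3$. We combine the one-steps of \cite{hulko}, which raise one face and lower another, with the familiar randomized low-rank approximation of the greater-than matrix (see \cite{alon}).

For $1\le i<n$, let $u_i=e_{i+1}-e_i$. Then $\omega(u_{i+1},u_i)=1$, and $\omega(u_i,u_j)=0$ if $|i-j|\ne1$. Put $q=3m^3$. Given $a,b\in\{-1,1\}^q$, form a sequence $(p_1,\dots,p_{n-1})$ by writing the blocks
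\[
\Big(\frac{1+b_\ell}2,\ \frac{1+a_\ell}2,\ 0,\ \frac{1-b_\ell}2,\ \frac{1-a_\ell}2,\ 0\Big),\qquad\ell=1,\dots,q,
\]
then $2q$ entries equal to $-1$, and then zeros. Set $p_0=p_n=0$. The vector $\one+\sum_ip_iu_i$ has coordinates $1-p_i+p_{i-1}$, which are nonnegative integers summing to $n$. Since $\sum_ip_i=0$, it is the vector of a die $A(a,b)$. By \eqref{eq:standard},
\[
M\big(A(a,b),A(a',b')\big)=\sum_i\big(p_{i+1}p'_i-p_ip'_{i+1}\big)=\frac12\sum_{\ell=1}^q\big(a_\ell b'_\ell-a'_\ell b_\ell\big).
\]

Independently for each $\ell$, choose a uniform index $i_\ell\in[m]$, and independent uniform signs $\chi_\ell(s)$ for the binary words $s$ of length less than $m$. For $x\in\{0,1\}^m$, let $A_x$ be the die given by
\[
b_\ell=\chi_\ell(x_{<i_\ell}),\qquad a_\ell=(2x_{i_\ell}-1)\,b_\ell,
\]
where $x_{<i}$ is the prefix of $x$ of length $i-1$. Then
\[
M(A_x,A_y)=\sum_{\ell=1}^q\chi_\ell(x_{<i_\ell})\,\chi_\ell(y_{<i_\ell})\,(x_{i_\ell}-y_{i_\ell}).
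\]
Suppose that $x>y$ lexicographically. The summands are independent and lie in $[-1,1]$. Conditional on $i_\ell$, the $\ell$th summand has mean $1$ if $i_\ell$ is the first position where $x$ and $y$ differ, and mean $0$ otherwise. By Hoeffding's inequality,
\[
\Pr\big(M(A_x,A_y)\le0\big)\le e^{-q/(2m^2)}=e^{-3m/2}<4^{-m}.
\]
There are fewer than $4^m$ pairs $x>y$, so for some outcome $A_x$ beats $A_y$ for all of them.
\end{proof}

A ranking omits the cyclic triple, and its tied subsets have at most one element. So the power $2/3$ in \eqref{eq:structure} and in Proposition \ref{prop:ramsey} cannot be replaced by any number less than $1/3$. We have not determined the best power. Nor have we determined the subexponential factor in Theorem \ref{thm:main}; in particular, we do not know whether a stable stock can outnumber the symmetric dice by more than a polynomial factor.

\end{document}
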